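# Optimal Belief Compression for Continuous-State POMDPs via Windowed Density Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The belief state of a continuous-state partially observable Markov decision process (POMDP) is infinite dimensional, and numerical methods replace it by finitely many numbers. We determine how many are needed. Suppose the transition densities lie in a given bounded set with Kolmogorov widths $d_m$, and the observations are finite dimensional with Lipschitz densities. For discount factor $\gamma$, let $L=\log_2\frac{1}{\epsilon(1-\gamma)}$, and let $D$ be the least $m$ with $(d_m/m)^m\le 2^{-L}$. We prove that the worst-case memory of an $\epsilon$-optimal controller is $\Theta(DL)$ bits, that is, order $D$ numbers of $L$ bits each. One always has $D=O(L/\log L)$, and for Gaussian noise in dimension $n_x$ the order of $D$ is $(L/\log L)^{n_x/(n_x+1)}$. The upper bound is attained by a density projection whose statistics are chosen from the latest window of data. It needs no mixing, filter stability, observability or smoothness of the dynamics. The lower bound applies to all controllers.

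## I. Introduction

In a partially observable Markov decision process (POMDP), a controller acts on a system that it sees only through noisy measurements. Everything in the past that matters for control is contained in the belief state, the conditional distribution of the current state. When the state is continuous, the belief is a function, and an implementable controller has to compress it. The basic question is how far this compression can go before performance suffers.

One line of work projects the belief onto a fixed family of densities. Brigo, Hanzon and Le Gland [3] developed this approach for filtering, and Armstrong and Brigo [1] gave an $L^2$ version for mixtures. Zhou, Fu and Marcus [17] brought it to continuous-state POMDPs. They match the moments of a fixed set of statistics and solve the resulting projected belief MDP. Their bounds take the projection error as a hypothesis, so they do not say how many statistics are required. Saldi, Yüksel and Linder [15] proved that quantizing the belief is asymptotically optimal, and Subramanian et al. [16] bounded the loss of a general compression by its one-step errors. A fixed family faces the usual limits of approximation theory. For noise of finite smoothness, a subspace that represents every transition density to accuracy $\epsilon$ has dimension at least a power of $1/\epsilon$.

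A second line of work keeps a window of recent data and discards the rest. Kara and Yüksel [9] proved near optimality of such policies under filter stability, and Kara, Bayraktar and Yüksel [8] treated continuous observations. Golowich, Moitra and Rohatgi [6] showed that logarithmic windows suffice for finite observable POMDPs. These results require the filter to forget its past. In the converse direction, Kutay, Eryilmaz and Shroff [10] used Fano's inequality to bound the loss of a $B$-bit controller in a finite POMDP. We know of no matching upper and lower bounds for general continuous-state models.

Starting from the method of [17], we let the window choose the statistics. Every $n$ periods, we project the belief onto $2m$ functions computed from the last $n$ observations and actions. If $d_m$ denotes the best accuracy with which an $m$-dimensional subspace represents the transition densities, our projection error is at most a constant times
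$$(C\,d_m/m)^{(n-1)/2}.$$
Thus the window raises the approximation error to a power. This holds for every sensor and every policy, including systems that never forget their initial state.

Our main result, Theorem 3, is that taking $n$ proportional to $m$ uses the least possible memory, up to a constant factor. This holds separately for each noise model, in the worst case over dynamics, sensors and costs. The number of stored parameters is always sublogarithmic in $1/(\epsilon(1-\gamma))$.

The upper bound follows the contraction of high-dimensional volumes. That idea is familiar from infinite-dimensional dynamics [14], and Atar and Zeitouni [2] used two-dimensional volumes to study filter stability. Here a concavity inequality of Marcus and Lopes [11] removes all dependence on the sensor and the policy. The lower bound embeds a delay line in an arbitrary noise model.

Section II sets up the model. Section III defines the projection, and Section IV builds the filter and the projected belief MDP. Section V states the error and memory bounds. Section VI works out examples, and Section VII concludes. Proofs are in the Appendix.

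## II. Continuous-State POMDP

The state space $S$ and the observation space $O$ are Borel spaces, and the action set $A$ is finite. We fix a probability measure $\nu$ on $S$ and a $\sigma$-finite measure $dy$ on $O$. Period $k=0,1,\ldots$ proceeds as follows.

- An observation $y_k$ is drawn with density $\Psi(y\mid x_k,a_{k-1})$, where $a_{-1}$ is fixed.
- An action $a_k$ is chosen as a function of $I_k=(y_0,\ldots,y_k,a_0,\ldots,a_{k-1})$, and a cost $g(x_k,a_k)\in[0,1]$ is incurred.
- The next state is drawn with density $K_{a_k}(x_k,\cdot)$ with respect to $\nu$.

All functions are jointly measurable. For a policy $\pi$ and a discount factor $\gamma\in(0,1)$, let
$$J_\pi=E\sum_{k=0}^\infty\gamma^k g(x_k,a_k),\qquad J_*=\inf_\pi J_\pi .$$
The *belief state* $b_k$ is the law of $x_k$ given $I_k$. The *predicted density* is the $\nu$-density of $x_k$ given $(I_{k-1},a_{k-1})$.

*Assumption 1:* There is a set $\mathcal K$ of probability densities with respect to $\nu$, all bounded by $M$, such that $K_a(x,\cdot)\in\mathcal K$ for all $a$ and $x$. The initial state has a density $p_0\le M$.

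The set $\mathcal K$ describes the noise. For the system $x_{k+1}=f(x_k,a_k)+u_k$ with bounded drift $f$, it consists of translates of the density of $u_k$. The densities need not be bounded below, and their supports may be disjoint.

We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and $\|P-Q\|_{TV}=\sup_F|P(F)-Q(F)|$. Logarithms are to base 2.

*Definition 1:* The *Kolmogorov $m$-width* of $\mathcal K$ [13] is
$$d_m=\inf_{\dim V\le m}\ \sup_{\phi\in\mathcal K}\ \inf_{v\in V}\|\phi-v\|,$$
where $V$ ranges over subspaces of $L^2(\nu)$.

The widths are nonincreasing. Since $\|\phi\|^2\le M$ for $\phi\in\mathcal K$, we have $d_m\le\sqrt M$. We do not require $d_m\to0$.

## III. Windowed Density Projection

A *window* of length $n$ is a sequence $w=(a_{-1};y_0,a_0,\ldots,y_{n-1},a_{n-1})$, with time counted from its beginning. For $0\le j<n$ put
$$z_j=\int\Psi(y_j\mid x,a_{j-1})\,\nu(dx),\qquad \nu_j(dx)=\frac{\Psi(y_j\mid x,a_{j-1})}{z_j}\,\nu(dx).$$
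If $z_j\notin(0,\infty)$, set $\nu_j=\nu$. Define bounded kernels by
$$Z_1(\xi,x)=K_{a_0}(\xi,x),\qquad Z_{j+1}(\xi,x')=\int Z_j(\xi,x)K_{a_j}(x,x')\,\nu_j(dx),\tag{1}$$
and Hilbert–Schmidt operators $T_j:L^2(\nu_0)\to L^2(\nu)$ by
$$(T_jp)(x)=\int p(\xi)Z_j(\xi,x)\,\nu_0(d\xi).$$
We call $T_w=T_n$ the *window operator*. It depends on $w$ and on no earlier data.

Fix a policy for use within the window. The *reference law* $P^\circ$ gives $(y_0,\ldots,y_{n-1})$ the density $z_0\cdots z_{n-1}$. It describes a system whose state is redrawn from $\nu$ before every observation. Suppose instead that the true system starts the window with density $p$. By Bayes' rule, the law $P$ of the window and the predicted density $p'$ at its end satisfy
$$\frac{dP}{dP^\circ}(w)=\int T_wp\,d\nu,\qquad p'=\frac{T_wp}{\int T_wp\,d\nu}.\tag{2}$$

Let $\sigma_1(T_w)\ge\sigma_2(T_w)\ge\cdots$ be the singular values of $T_w$. Our statistics $c_1,\ldots,c_r\in L^2(\nu)$ are its first $r$ orthonormal left singular functions, chosen measurably in $w$. If the rank is less than $r$, the remaining statistics are zero. For $\theta\in\mathbb R^r$ define
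$$F_{w,\theta}=\min\Big\{M,\Big(\sum_{j=1}^r\theta_jc_j\Big)_+\Big\},\qquad
f_{w,\theta}=\begin{cases}F_{w,\theta}\big/\int F_{w,\theta}\,d\nu,&\text{if }\int F_{w,\theta}\,d\nu\ge\frac12,\\ 1,&\text{otherwise.}\end{cases}$$
Each $f_{w,\theta}$ is a probability density bounded by $2M$.

*Definition 2:* Given a precision $\delta\ge0$, the *windowed projection* of $p'$ is $Proj_w(p')=f_{w,\theta}$, where $\theta_j$ is the moment $E_{p'}[c_j(X)]$ rounded to the nearest multiple of $\delta/\sqrt r$. There is no rounding if $\delta=0$.

As in [17], the parameters are obtained from moments. The difference is that the statistics change with the window. We also combine them linearly rather than exponentially.

## IV. Projected Belief MDP

The filter applies the projection once every $n$ periods.

*Algorithm 1: Windowed projection filter.*

- Input: $r$, $n$, $\delta$, and the observations and actions as they occur. Output: approximate beliefs $b_0^p,b_1^p,\ldots$
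- Step 1. Initialization: Set $q=p_0$.
- Step 2. Bayes' updating: For $n$ periods, run the exact filter from the predicted density $q$. Report its beliefs as $b_k^p$, and record the window $w$.
- Step 3. Projection: Let $p'$ be the predicted density at the end of $w$. Compute $f_{w,\theta}=Proj_w(p')$.
- Step 4. Storage: Keep $(w,\theta)$ and erase all older data. Set $q=f_{w,\theta}$ and return to Step 2.

If a normalizing constant in Step 2 vanishes, the filter continues from $\nu$.

The state of the filter consists of the stored pair $(w,\theta)$ and the part of the current window seen so far. It contains $r$ real numbers, at most $2n$ observations, and the accompanying actions.

This is also the state of the *projected belief MDP*. Its one-step cost is $\int g(x,a)\,b_k^p(dx)$, and its next observation is drawn from the filter's own prediction. Write $J^p_\pi$ for the cost of a policy in this MDP and $J^p_*$ for the optimal cost. Because the actions are finite and the cost is bounded, some stationary policy $\mu_*^p$ is optimal among all history-dependent policies [7]. We control the true system by running Algorithm 1 and applying $\mu^p_*$ to its state.

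## V. Analysis of Error Bounds

### A. The Window Operator

*1) Main idea:* Each period consists of an observation and a transition. Under the reference law, an observation replaces a Gram operator by a random one with the same mean. It therefore cannot increase a concave function of that operator on average. We use a concave function that measures $r$-dimensional volume. A transition shrinks such volumes when $r$ is large, even if it preserves some directions exactly.

For an action $a$ and a probability measure $\lambda$ on $S$, define $K_{a,\lambda}:L^2(\lambda)\to L^2(\nu)$ by $K_{a,\lambda}h=\int h(x)K_a(x,\cdot)\,\lambda(dx)$. Let
$$\kappa_r=\sup_{a,\lambda}\big[\sigma_1(K_{a,\lambda})\cdots\sigma_r(K_{a,\lambda})\big]^{2/r}.$$

*2) Error bound:* The first lemma estimates this coefficient.

*Lemma 1:* Under Assumption 1, $\kappa_r\le M/r$ and $\kappa_{2m}\le\sqrt M\,d_m/m$ for all $r,m\ge1$.

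*Theorem 1:* Under Assumption 1, for every sensor, every policy, and all $r,n\ge1$,
$$E^\circ\big[\sigma_r(T_w)^2\big]\le M\kappa_r^{\,n-1}.\tag{3}$$

*Remark 1:* The right side decays exponentially as soon as $r>M$, and this threshold is sharp. Let $M$ be an integer, split $S$ into $M$ cells of equal measure, and redraw the state within its own cell at each step. With uninformative observations, $T_w$ has $M$ singular values equal to one for every $n$.

### B. Filtering and Value Function Approximation

Put
$$\eta=3M\kappa_r^{(n-1)/2}+2\delta.$$

*Lemma 2:* Under Assumption 1, suppose a window starts from a density $p\le2M$. Then $E\|p'-Proj_w(p')\|_{TV}\le\eta$ for every policy.

*Theorem 2:* Under Assumption 1, the true system satisfies, for every policy and every $k$,
$$E\|b_k-b_k^p\|_{TV}\le2\lfloor k/n\rfloor\,\eta.\tag{4}$$
Moreover,
$$|J_*-J_*^p|\le\frac{\eta}{(1-\gamma)^2},\qquad J_{\mu_*^p}-J_*\le\frac{2\eta}{(1-\gamma)^2}.\tag{5}$$

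*Remark 2:* Theorem 2 assumes neither a bound on the projection error nor a continuity property of the value function. With $r$ fixed above $M$ and $\delta=0$, the error decays exponentially in the window length. If $r$ and $n$ grow together, it decays faster than exponentially in the number of stored parameters.

### C. Optimal Memory

A single real number can encode an entire history, so a comparison of all compression methods must account for precision. We therefore count bits.

*Definition 3:* A *$B$-bit controller* has a memory $s_k$ with at most $2^B$ values and a fixed initial value. Both $a_k$ and $s_{k+1}$ are functions of $(s_k,y_k)$. These functions may also depend on $k$ and on an independent random seed.

The next assumption allows observations to be stored at finite precision. Fix a constant $\Lambda\ge2$.

*Assumption 2:* We have $|A|\le\Lambda$. The space $O$ is a product of $n_y\le\Lambda$ intervals, possibly unbounded, with Lebesgue measure. For all $x$ and $a$, the density $\Psi(\cdot\mid x,a)$ is $\Lambda$-Lipschitz on $O$, and $\int|y|\Psi(y\mid x,a)\,dy\le\Lambda$.

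Let $B_{\mathcal K}(\epsilon,\gamma)$ be the least $B$ such that every POMDP satisfying Assumptions 1 and 2, for the given $\mathcal K$, has a $B$-bit controller with cost at most $J_*+\epsilon$. Define
$$L=\log\frac1{\epsilon(1-\gamma)},\qquad D=\min\big\{m\ge1:\ (d_m/m)^m\le2^{-L}\big\}.\tag{6}$$
Since $d_m/m\le m^{-1/2}$ for $m\ge M$, we have
$$D=O(M+L/\log L).\tag{7}$$

The lower bound rests on the following construction.

*Lemma 3:* Suppose $\nu$ has no atoms, $N\ge1$, and $d_{2N}>0$. Let
$$\alpha=\frac{1}{128M^2}\Big(\frac{d_{2N}}{2N}\Big)^4.$$
There is a POMDP satisfying Assumptions 1 and 2, with $A=\{-1,1\}$ and $O=[-1,1]$, in which actions affect only the cost, the observations are i.i.d. uniform, and
$$E[g(x_k,a)\mid I_k]=\tfrac12-\tfrac12\alpha^{N+1}a\,(y_k+y_{k-N}),\qquad k\ge N.\tag{8}$$

We can now state the main result.

*Theorem 3:* Suppose $\nu$ has no atoms and $d_2>0$. There are constants $C=C(M,\Lambda)$ and $L_0=L_0(\mathcal K,M,\Lambda)$ such that, for all $\epsilon\in(0,1]$ and $\gamma\in[\frac12,1)$ with $L\ge L_0$,
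$$\frac{DL}{256}\ \le\ B_{\mathcal K}(\epsilon,\gamma)\ \le\ C\,DL.\tag{9}$$
The upper bound is attained by Algorithm 1 with quantized observations and $r,n=O(D)$. It holds without the two conditions on $\nu$ and $d_2$.

*Remark 3:* The condition $d_2>0$ says only that $\mathcal K$ contains three linearly independent densities. The controller in the upper bound is deterministic and time invariant, and it stores $O(D)$ numbers of $O(L)$ bits each. The lower bound shows that $o(D)$ such numbers cannot suffice, whether they are moments, particles, past observations or the state of a recurrent network.

## VI. Examples

Consider the system
$$x_{k+1}=f(x_k,a_k)+u_k$$
on $\mathbb R^{n_x}$, where $f$ takes values in $[0,1]^{n_x}$ and the i.i.d. noise has Lebesgue density $\varphi$. Suppose there is a bounded integrable function $\varphi^*$ with $\varphi(x-u)\le\varphi^*(x)$ for all $u\in[0,1]^{n_x}$. We take
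$$M=\int\varphi^*dx,\qquad \nu(dx)=\varphi^*(x)\,dx/M,$$
and let $\mathcal K$ consist of the $\nu$-densities of these translates.

*Corollary 1:* The following hold as $L\to\infty$, with constants depending on the noise model.

(a) If the Fourier transform satisfies $|\hat\varphi(\xi)|\ge c(1+|\xi|)^{-\beta}$ for some $c,\beta>0$, then $D=\Theta(L/\log L)$. This includes noise with independent exponential or Laplace coordinates.

(b) If $\varphi$ is the $N(0,\sigma^2I)$ density, then $D=\Theta\big((L/\log L)^{n_x/(n_x+1)}\big)$.

Table I compares $D$ with the dimension at which a fixed subspace represents all of $\mathcal K$ to accuracy $2^{-L}$.

**Table I. Orders of growth, with $L=\log\frac1{\epsilon(1-\gamma)}$.**

| Noise model | Dimension of a fixed subspace | Stored numbers $D$ | Optimal memory in bits |
|---|---|---|---|
| As in Corollary 1(a) | $2^{\Omega(L)}$ | $L/\log L$ | $L^2/\log L$ |
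| Gaussian | $(L/\log L)^{n_x}$ | $(L/\log L)^{n_x/(n_x+1)}$ | $L\,(L/\log L)^{n_x/(n_x+1)}$ |
| Finite-dimensional span | $1$ | $1$ | $L$ |

The upper bounds also apply to the inventory model of [17] once a storage capacity $\bar x$ is imposed. Suppose demand is exponential with rate $\lambda$ and unmet demand is lost. Every transition law is then dominated by a unit atom at zero plus $\lambda$ times Lebesgue measure on $(0,\bar x)$. Normalizing this measure gives $\nu$, with $M=1+\lambda\bar x$.

For mean demand 5 and capacity 25 we have $M=6$. With $r=24$ statistics and no rounding, Lemma 1 gives $\eta\le18\cdot2^{-(n-1)}$. Each extra period in the window halves the error bound, whatever the level of observation noise.

## VII. Conclusion

We have determined, up to a constant factor, the memory needed for near-optimal control of continuous-state POMDPs with a given bounded noise model. The answer depends on the noise through its Kolmogorov widths, by way of (6). Density projection attains this optimum when its statistics are chosen from a window of recent data.

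The result is a worst-case statement over dynamics, sensors and costs, and a particular model may need less memory. It concerns the information carried between periods rather than the work of computing the statistics. The constant in the upper bound depends on $M$, which can grow exponentially with the state dimension.

## VIII. Appendix

### Proof of Lemma 1

Write $\sigma_j=\sigma_j(K_{a,\lambda})$. The squared Hilbert–Schmidt norm is
$$\sum_j\sigma_j^2=\int\|K_a(x,\cdot)\|^2\lambda(dx)\le M.$$
The arithmetic–geometric mean inequality gives $\kappa_r\le M/r$.

Let $\Pi$ be the orthogonal projection onto a subspace of $L^2(\nu)$ of dimension at most $m$. Then $\Pi K_{a,\lambda}$ has rank at most $m$, so
$$\sum_{j>m}\sigma_j^2\le\|(I-\Pi)K_{a,\lambda}\|_{HS}^2=\int\|(I-\Pi)K_a(x,\cdot)\|^2\lambda(dx).$$
Optimizing the subspace yields $\sum_{j>m}\sigma_j^2\le d_m^2$. Now apply the arithmetic–geometric mean inequality separately to the first $m$ and the next $m$ singular values:
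$$\prod_{j\le2m}\sigma_j^2\le(M/m)^m(d_m^2/m)^m.$$
Taking the $2m$-th root proves the second bound. $\square$

### Proof of Theorem 1

For a positive trace-class operator $G$, let $e_r(G)$ be the $r$-th elementary symmetric function of its eigenvalues. Equivalently, $e_r(G)$ is the sum of the principal $r\times r$ minors in any orthonormal basis. Put $\Phi(G)=e_r(G)^{1/r}$. We use three properties.

(i) The $r$-th largest eigenvalue of $G$ is at most $\Phi(G)$, and $\Phi(G)\le\operatorname{tr}G$. Both follow from the definition.

(ii) If $R$ is Hilbert–Schmidt and $K$ is compact, then
$$e_r(R^*K^*KR)=\|{\wedge^r}(KR)\|_{HS}^2\le\|{\wedge^r}K\|_{op}^2\,\|{\wedge^r}R\|_{HS}^2=\Big[\prod_{i\le r}\sigma_i(K)\Big]^2e_r(R^*R),$$
where $\wedge^r$ denotes the exterior power.

(iii) If $G$ is random with $E\operatorname{tr}G<\infty$, then $E\Phi(G)\le\Phi(EG)$.

To prove (iii), we use the Marcus–Lopes inequality [11]: for nonnegative vectors $u$ and $v$,
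$$e_r(u+v)^{1/r}\ge e_r(u)^{1/r}+e_r(v)^{1/r}.$$
For positive semidefinite matrices $G$ and $H$, work in a basis that diagonalizes $G+H$. Then
$$\Phi(G+H)\ge\Phi(\operatorname{diag}G)+\Phi(\operatorname{diag}H)\ge\Phi(G)+\Phi(H),$$
where the last step applies Hadamard's inequality to each principal minor. Since $\Phi$ is homogeneous of degree one, it is concave on positive semidefinite matrices. Jensen's inequality now gives (iii) for the compression of $G$ to the first $i$ vectors of an orthonormal basis. The sums of principal minors increase to $e_r(G)$ as $i\to\infty$, so monotone convergence gives (iii) in general.

Now condition on $y_0$, which fixes the space $L^2(\nu_0)$, and put $G_j=T_j^*T_j$. By (i), $\Phi(G_1)\le\operatorname{tr}G_1\le M$.

For $1\le j<n$, let $R_j:L^2(\nu_0)\to L^2(\nu_j)$ be the operator with kernel $Z_j$. Recursion (1) says that $T_{j+1}=K_{a_j,\nu_j}R_j$. Hence (ii) gives
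$$\Phi(G_{j+1})\le\kappa_r\Phi(R_j^*R_j),$$
whichever action is chosen after $y_j$ is seen.

The operator $R_j^*R_j$ has kernel $\int Z_j(\xi,x)Z_j(\xi',x)\,\nu_j(dx)$. Given $y_0,\ldots,y_{j-1}$, both $Z_j$ and $a_{j-1}$ are fixed, and the $P^\circ$-mean of $\nu_j(dx)$ is
$$\int\Psi(y\mid x,a_{j-1})\,dy\ \nu(dx)=\nu(dx).$$
Thus the conditional mean of $R_j^*R_j$ is $G_j$. By (iii),
$$E^\circ[\Phi(G_{j+1})\mid y_0,\ldots,y_{j-1}]\le\kappa_r\Phi(G_j).$$
Iterating gives $E^\circ\Phi(G_n)\le M\kappa_r^{n-1}$, and (i) gives (3). $\square$

### Proof of Lemma 2

Let $\Pi_w$ be the orthogonal projection onto the span of $c_1,\ldots,c_r$. By (2),
$$E\|(I-\Pi_w)p'\|=E^\circ\|(I-\Pi_w)T_wp\|\le E^\circ\big[\sigma_r(T_w)\,\|p\|_{L^2(\nu_0)}\big].$$
Also $E^\circ\|p\|^2_{L^2(\nu_0)}=\|p\|^2\le2M$. The Cauchy–Schwarz inequality and Theorem 1 therefore give
$$E\|(I-\Pi_w)p'\|\le\sqrt2\,M\kappa_r^{(n-1)/2}.\tag{10}$$

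The density $p'$ is a mixture of members of $\mathcal K$, so $0\le p'\le M$. Clipping a function to $[0,M]$ thus cannot increase its distance from $p'$. Rounding the moments adds at most $\delta$. Hence
$$\Delta:=\int|p'-F_{w,\theta}|\,d\nu\le\|(I-\Pi_w)p'\|+\delta.$$

If $\int F_{w,\theta}\,d\nu\ge\frac12$, normalization changes $F_{w,\theta}$ by at most $\Delta$ in $L^1(\nu)$, so $\|p'-f_{w,\theta}\|_{TV}\le\Delta$. Otherwise $\Delta>\frac12$. In both cases $\|p'-f_{w,\theta}\|_{TV}\le2\Delta$. The lemma follows from (10), since $2\sqrt2<3$. $\square$

### Proof of Theorem 2

We add up the errors by a standard comparison of trajectory laws, as in [12]. Consider a modified system whose hidden state is redrawn from the projected density $q$ immediately after each projection. In that system, $b_k^p$ is the exact conditional law of $x_k$ given $I_k$. Its observations and expected costs are therefore those of the projected belief MDP.

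Fix a policy. Let $P_k$ and $Q_k$ be the laws of $(I_k,x_k)$ in the true and modified systems. Between projections, both laws evolve by the same Markov kernels, which cannot increase total variation distance.

A redraw leaves the history unchanged. It moves the modified joint law by the expectation, in the modified system, of $\|p'-Proj_w(p')\|_{TV}$. Conditionally on the past, every window of that system starts from a density bounded by $2M$. By Lemma 2, each redraw therefore contributes at most $\eta$, and
$$\|P_k-Q_k\|_{TV}\le\lfloor k/n\rfloor\eta.\tag{11}$$

Let $\tilde Q_k$ combine the true law of $I_k$ with the conditional law $b_k^p$. The left side of (4) equals $\|P_k-\tilde Q_k\|_{TV}$. The distance from $\tilde Q_k$ to $Q_k$ equals the distance between the two laws of $I_k$, which is bounded by (11). The triangle inequality gives (4).

Since $0\le g\le1$, (11) also gives
$$|J_\pi-J^p_\pi|\le\sum_k\gamma^kk\,\eta\le\frac{\eta}{(1-\gamma)^2}$$
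for every $\pi$. Taking infima proves the first part of (5). Applying the same bound to $\mu_*^p$ proves the second. $\square$

### Proof of Lemma 3

Put $m=2N$ and $d=d_m$.

*Step 1: Signals that survive the noise.* We use a greedy selection and a determinant estimate of the kind found in [4]. Choose any $\phi_0\in\mathcal K$. By Definition 1, we can successively choose $\phi_1,\ldots,\phi_m\in\mathcal K$, each at distance at least $d/2$ from the span of its predecessors.

The Gram matrix $\Gamma$ of the differences $\phi_i-\phi_0$, $1\le i\le m$, then satisfies
$$\det\Gamma\ge(d/2)^{2m},\qquad\operatorname{tr}\Gamma\le2Mm.$$
Let $\lambda_1\ge\cdots\ge\lambda_m$ be its eigenvalues. The product of the first $N$ is at most $(4M)^N$, and the product of the last $N$ is at most $\lambda_N^N$. Therefore
$$\lambda_N\ge\frac{d^4}{64M}.$$

For $1\le j\le N$, let $(v_{1j},\ldots,v_{mj})$ be orthonormal eigenvectors for the eigenvalues $\lambda_j$, and put $v_{0j}=-\sum_{i\ge1}v_{ij}$. Then $|v_{ij}|\le\sqrt m$ and $\sum_{i=0}^mv_{ij}=0$. Define
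$$p_0=\frac1{m+1}\sum_{i=0}^m\phi_i,\qquad u_j=\sum_{i=0}^mv_{ij}\phi_i,\qquad\psi_j=\frac{u_j-\int u_jp_0\,d\nu}{\lambda_j}.$$
The $u_j$ are orthogonal, with $\|u_j\|^2=\lambda_j$, $\int u_j\,d\nu=0$ and $|u_j|\le M\sqrt m$. Hence
$$\int\psi_jp_0\,d\nu=0,\qquad\int\psi_ju_l\,d\nu=\mathbf 1\{j=l\},\qquad|\psi_j|\le U:=\frac{128M^2\sqrt m}{d^4}.\tag{12}$$
Note that $U\ge1$ and $\alpha U=m^{-7/2}$.

*Step 2: The model.* For $s\in\{-1,1\}$ and $0\le i\le m$, set
$$\rho_{s,i}(x)=\frac12\Big[\frac1{m+1}+\alpha\Big(sv_{i1}+\sum_{j=1}^{N-1}\psi_j(x)v_{i,j+1}\Big)\Big].$$
These functions are nonnegative, because $\alpha NU\sqrt m=1/(2m^2)\le1/(m+1)$. For each $s$, they sum over $i$ to $\frac12$.

We use the theorem of Dvoretzky, Wald and Wolfowitz [5]. Given finitely many nonatomic finite signed measures $\mu$, and finitely many nonnegative measurable functions $\rho_t$ summing to one, there is a measurable partition $\{S_t\}$ with $\mu(S_t)=\int\rho_t\,d\mu$ for all $t$ and all the given $\mu$.

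Apply it to the functions $\rho_{s,i}$ and the measures $\phi_l\,d\nu$ and $\psi_N\phi_l\,d\nu$, $0\le l\le m$. Let $(\chi(x),\iota(x))$ be the label $(s,i)$ of the cell containing $x$. The POMDP has initial density $p_0$ and
$$K_a(x,\cdot)=\phi_{\iota(x)},\qquad\Psi(y\mid x,a)=\frac{1+y\chi(x)}2,\qquad g(x,a)=\frac{1-a\big(\alpha^{N+1}\chi(x)+\alpha\psi_N(x)\big)}2.$$
The cost lies in $[0,1]$ because $2\alpha U\le1$. Assumptions 1 and 2 hold.

*Step 3: The filter.* Suppose the predicted density is $p=p_0+\sum_{j=1}^N\beta_ju_j$. Since $p$ lies in the span of the $\phi_l$, the choice of partition and (12) give
$$\int p\chi\,d\nu=\int p\psi_N\chi\,d\nu=0$$
and
$$\int p\,\mathbf 1\{\chi=s,\ \iota=i\}\,d\nu=\frac12\Big[\frac1{m+1}+\alpha\Big(sv_{i1}+\sum_{j<N}\beta_jv_{i,j+1}\Big)\Big].$$
Thus the observation $y$ is uniform on $[-1,1]$ given the past, and the posterior density is $p\,(1+y\chi)$.

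Under this posterior, $\chi$ has mean $y$ and $\psi_N$ has mean $\beta_N$. The event $\{\iota=i\}$ has probability
$$\frac1{m+1}+\alpha\Big(yv_{i1}+\sum_{j<N}\beta_jv_{i,j+1}\Big).$$
The next predicted density is therefore
$$p_0+\alpha yu_1+\alpha\sum_{j<N}\beta_ju_{j+1}.$$
By induction, at time $k$ we have $\beta_j=\alpha^jy_{k-j}$, with $y_l=0$ for $l<0$. Substituting into the cost gives (8). $\square$

### Proof of Theorem 3

*Upper bound.* Put $\delta=2^{-3L}$. We first quantize the observations.

Let $R=2\Lambda/\delta$. Partition $O\cap[-R,R]^{n_y}$ into boxes of diameter at most $\delta/(\Lambda(2R)^{n_y})$, and treat the remainder of $O$ as one further cell. A cell can be named with $O(L)$ bits.

Given the cell of $y$, draw $\bar y$ uniformly from that box, or take a fixed point if it is the outer cell. The outer cell has probability at most $\delta/2$ by Markov's inequality. On the boxes, the Lipschitz condition bounds the total $L^1$ error by $\delta$. So, given $(x,a)$, the laws of $y$ and $\bar y$ are within $\delta$ in total variation.

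Running any policy on $\bar y$ instead of $y$ thus changes its cost by at most
$$\sum_k\gamma^k(k+1)\delta=\frac{\delta}{(1-\gamma)^2}.$$
Randomization cannot lower the optimal cost, so the POMDP that observes only the cell has optimal cost at most $J_*+\delta/(1-\gamma)^2$. Any controller for it can be used on the original system at the same cost.

Apply Theorem 2 to the quantized POMDP with
$$m=\max\{D,\lceil M^2\rceil\},\qquad r=2m,\qquad n=12D+1.$$
We have both $d_m/m\le1/M$ and $d_m/m\le d_D/D\le2^{-L/D}$. By Lemma 1,
$$\kappa_r\le(d_m/m)^{1/2}\le2^{-L/(2D)},$$
so $\eta\le(3M+2)2^{-3L}$. The total loss is at most
$$\frac{2\eta+\delta}{(1-\gamma)^2}\le(6M+5)\,2^{-L}\epsilon^2,$$
which is at most $\epsilon$ once $2^L\ge6M+5$.

The two stored windows occupy $O(DL)$ bits. Each moment has absolute value at most $\|p'\|\le\sqrt M$, so its rounded version takes at most $2\sqrt{Mr}/\delta+3$ values. By (7), this is $O(L)$ bits for each of the $O(D)$ moments. The upper bound follows.

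*Lower bound.* Consider a $B$-bit controller with loss at most $\epsilon$ on the POMDP of Lemma 3. By fixing a value of the seed that does no worse than average, we may assume the controller is deterministic. Actions affect only the cost, so the loss is a discounted sum of nonnegative one-step losses.

Fix $i\ge1$, and consider the times $iN\le k<(i+1)N$. Put $\hat y_{k-N}=E[y_{k-N}\mid s_{iN}]$. The action $a_k$ is a function of $s_{iN}$ and $y_{iN},\ldots,y_k$, and these observations are independent of all earlier ones.

For $|c|\le1$ and uniform $y$, we have $E|y+c|=(1+c^2)/2$. Hence
$$E[a_k(y_k+y_{k-N})]=E[a_k(y_k+\hat y_{k-N})]\le\tfrac12\big(1+E\hat y_{k-N}^2\big).$$
The optimal action achieves $\frac12(1+Ey_{k-N}^2)$. By (8), the undiscounted loss over these $N$ times is at least $\alpha^{N+1}W/4$, where
$$W=\sum_{l=(i-1)N}^{iN-1}E(y_l-\hat y_l)^2.$$

The vector $Y=(y_{(i-1)N},\ldots,y_{iN-1})$ has differential entropy $N$ bits, and $s_{iN}$ has entropy at most $B$. The Gaussian maximum-entropy bound gives
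$$N-B\le h(Y\mid s_{iN})\le\frac N2\log\frac{2\pi eW}{N}.$$
Thus $W/4\ge N2^{-2B/N}/18$.

Now sum over $i$, using
$$\sum_{i\ge1}N\gamma^{(i+1)N}=\frac{N\gamma^{2N}}{1-\gamma^N}\ge\frac{4^{-N}}{1-\gamma}.$$
This gives $\epsilon(1-\gamma)\ge4^{-N}\alpha^{N+1}2^{-2B/N}/18$, and therefore
$$\frac{2B}N\ge L-2N-(N+1)\log\frac1\alpha-5.\tag{13}$$

Choose $N=\max\{1,\lfloor(D-1)/32\rfloor\}$, so that $N\ge D/64$. If $D\le32$, then $N=1$ and $\alpha$ is a positive constant independent of $L$.

If $D\ge33$, then $2N\le D-1$, and the minimality of $D$ gives
$$\frac{d_{2N}}{2N}\ge\frac{d_{D-1}}{D-1}>2^{-L/(D-1)}.$$
So Lemma 3 applies, and
$$(N+1)\log\frac1\alpha\le2N\Big(\frac{4L}{D-1}+\log(128M^2)\Big)\le\frac L4+2N\log(128M^2).$$

By (7), $N=o(L)$. In both cases the right side of (13) is therefore at least $L/2$ for large $L$. Hence $B\ge NL/4\ge DL/256$. $\square$

### Proof of Corollary 1

Below, $c$ and $C$ are positive constants depending on the noise model, and $J\ge2$ is an integer.

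We first record a lower bound on widths. Suppose an $(m+1)$-dimensional space of signed measures $h$ on $[0,1]^{n_x}$ satisfies
$$\|\varphi*h\|_{L^2(dx)}\ge s\,|h|,$$
where $|h|$ is the total variation mass. Given a subspace $V$ of dimension at most $m$, choose $h\ne0$ such that the $\nu$-density of $\varphi*h$ is orthogonal to $V$. Its norm equals its distance from $V$, which is at most $|h|\sup_{\phi\in\mathcal K}\operatorname{dist}(\phi,V)$. Since $\nu$ has a bounded Lebesgue density, this norm is also at least $cs|h|$. Hence
$$d_m\ge cs.\tag{14}$$

(a) Take the step functions $h$ on $J^{n_x}$ equal subcubes. At least a fraction $(2/\pi)^{2n_x}$ of the energy of $\hat h$ lies in $[-\pi J,\pi J]^{n_x}$. Plancherel's theorem gives
$$\|\varphi*h\|_{L^2(dx)}\ge cJ^{-\beta}\|h\|_{L^2(dx)}\ge cJ^{-\beta}|h|.$$
By (14), $d_m\ge cm^{-\beta/n_x}$. Together with $d_m\le\sqrt M$, this shows $\log(m/d_m)=\Theta(\log m)$. Definition (6) now gives $D=\Theta(L/\log L)$.

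(b) Write
$$\varphi(x-u)=\varphi(x)\,e^{-|u|^2/(2\sigma^2)}\,e^{u\cdot x/\sigma^2},$$
and replace the last factor by its Taylor polynomial of degree $J-1$. The approximants lie in a space of dimension at most $J^{n_x}$. Since $\varphi^*\ge\varphi$, the squared error in $L^2(\nu)$ is at most
$$M\int\varphi(x)\Big(\frac{(C|x|)^Je^{C|x|}}{J!}\Big)^2dx\le(C/J)^J.$$
Thus $d_{J^{n_x}}\le(C/J)^{J/2}$.

For the opposite bound, let $h$ put mass $h_l$ at $l/J$ for $l\in\{0,\ldots,J-1\}^{n_x}$, and set $H(t)=\sum_lh_le^{il\cdot t}$. Plancherel's theorem gives
$$\|\varphi*h\|_{L^2(dx)}\ge c\int_{[0,1]^{n_x}}|H(\xi/J)|\,d\xi.$$
For real $\tau$, the $J$ points $e^{i(\tau+j/J^2)}$, $0\le j<J$, are at least $1/(2J^2)$ apart. Lagrange interpolation in each variable therefore gives, for every $t$,
$$\sup|H|\le(4J^2)^{n_xJ}\sum_l|H(t+l/J^2)|.$$
Average this over $t\in[0,J^{-2}]^{n_x}$, and use $|h|\le J^{n_x}\sup|H|$. It follows that $\|\varphi*h\|_{L^2(dx)}\ge J^{-CJ}|h|$. By (14), $d_{J^{n_x}-1}\ge J^{-CJ}$.

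The two bounds give $\log(m/d_m)=\Theta(m^{1/n_x}\log m)$. Solving $D^{1+1/n_x}\log D=\Theta(L)$ proves (b). The same width estimates give the fixed-subspace column of Table I. $\square$

## References

[1] J. Armstrong and D. Brigo, "Nonlinear filtering via stochastic PDE projection on mixture manifolds in $L^2$ direct metric," *Mathematics of Control, Signals, and Systems*, vol. 28, 2016.

[2] R. Atar and O. Zeitouni, "Lyapunov exponents for finite state nonlinear filtering," *SIAM Journal on Control and Optimization*, vol. 35, pp. 36–55, 1997.

[3] D. Brigo, B. Hanzon, and F. Le Gland, "A differential geometric approach to nonlinear filtering: The projection filter," *IEEE Transactions on Automatic Control*, vol. 43, pp. 247–252, 1998.

[4] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constructive Approximation*, vol. 37, pp. 455–466, 2013.

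[5] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific Journal of Mathematics*, vol. 1, pp. 59–74, 1951.

[6] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[7] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer, 1996.

[8] A. D. Kara, E. Bayraktar, and S. Yüksel, "Near optimal approximations and finite memory policies for POMDPs with continuous spaces," arXiv:2410.02895, 2024.

[9] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *Journal of Machine Learning Research*, vol. 23, 2022.

[10] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

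[11] M. Marcus and L. Lopes, "Inequalities for symmetric functions and Hermitian matrices," *Canadian Journal of Mathematics*, vol. 9, pp. 305–312, 1957.

[12] D. McAllester and S. Singh, "Approximate planning for factored POMDPs using belief state simplification," *Proc. Uncertainty in Artificial Intelligence*, 1999.

[13] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

[14] D. Ruelle, "Characteristic exponents and invariant manifolds in Hilbert space," *Annals of Mathematics*, vol. 115, pp. 243–290, 1982.

[15] N. Saldi, S. Yüksel, and T. Linder, "Asymptotic optimality of finite model approximations for partially observed Markov decision processes with discounted cost," *IEEE Transactions on Automatic Control*, vol. 65, pp. 130–142, 2020.

[16] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *Journal of Machine Learning Research*, vol. 23, 2022.

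[17] E. Zhou, M. C. Fu, and S. I. Marcus, "Solving continuous-state POMDPs via density projection," *IEEE Transactions on Automatic Control*, vol. 55, pp. 1101–1116, 2010.
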